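# METRIC ENTROPY AND THE COST OF LIPSCHITZ VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS WITHOUT PSEUDOMONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how many evaluations are needed to find an $\varepsilon$-fixed point of a $(1+\delta)$-Lipschitz self-mapping, $0<\delta\le1$, of an arbitrary compact convex subset $K$ of a Banach space. Let $M(K,r)$ be the packing number of $K$ at scale $r$, divided by $1+\operatorname{diam}K/r$. Up to a factor $1/\delta$ and logarithms, $M(K,r)$ evaluations suffice, with $r$ of order $\varepsilon/\delta$. For each integer $j\ge16$, every randomized method needs at least $M(K,r)^{1-2/j}/(32j)-1$ evaluations, with $r$ of order $j^2\varepsilon/\delta$. All constants are absolute. Corresponding bounds hold for Lipschitz hypomonotone variational inequalities on compact convex subsets of Hilbert spaces. For Lipschitz, $(w,s)$-sequentially-continuous operators on the Hilbert ball, we bound the cost from both sides by the entropy of the range.

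**Key Words and Phrases:** Variational inequality, fixed point, pseudomonotone mapping, extragradient method, Schauder theorem, metric entropy, oracle complexity.

**2020 Mathematics Subject Classification:** 47H10, 47J20, 47J25, 41A46, 68Q17.

## 1. Introduction

Much of the work on iterative methods for variational inequalities aims at weakening the monotonicity of the operator. In infinite dimensions, the weaker hypothesis is often accompanied by a compactness assumption. The purpose of this paper is to find out what compactness achieves alone. We will show that, for Lipschitz problems on any compact convex set, no method does much better than an exhaustive search of a cross-section.

Let us first recall some earlier approaches. For a monotone Lipschitz mapping $A$ on a closed convex set $C$, Korpelevich [18] introduced the extragradient method
$$
y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.1}
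$$
Nadezhkina and Takahashi [19] obtained strong convergence in Hilbert spaces by adding a CQ step. In its simplest form their method is
$$
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\quad z_n=P_C(x_n-\lambda Ay_n),\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{cases}\tag{1.2}
$$
Ceng, Teboulle and Yao [7] studied mappings which are pseudomonotone, Lipschitz and $(w,s)$-sequentially-continuous. For this class, Yao, Liou and Kang [24] characterized the strong convergence of a version of (1.2) with equilibrium and fixed point constraints. Later work treats quasimonotone mappings; see, e.g., [23].

**Remark 1.1.** (1) If $C$ is bounded, then $(w,s)$-sequential continuity already guarantees a solution [5]. Thus pseudomonotonicity is needed only for finding one.

(2) Let $A$ be pseudomonotone and $1$-Lipschitz on the unit ball. Summing the usual estimate [24, (3.6)] shows that (1.1), with $\lambda=1/2$, reaches residual $\varepsilon$ within $O(\varepsilon^{-2})$ evaluations. Other efficient methods are known for monotone, contractive and slightly expansive mappings; see [12, 13, 21, 25].

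(3) Without such assumptions, the lower bounds known to us concern particular finite-dimensional sets. Hirsch, Papadimitriou and Vavasis [14] proved an exponential bound for the cube $[0,1]^d$ with the maximum norm. Chen and Deng [8] found the exact order $\varepsilon^{-(d-1)}$ for fixed $d\ge2$. Chen and Teng [10] and Babichenko [4] treated randomized methods, and Rubinstein [20] passed to the Euclidean norm on the cube. For the Euclidean ball, a bound $e^{cd}$ at constant accuracy was obtained only recently [3].

These facts lead to the following problem: *for a given compact convex set, what does it cost to solve Lipschitz problems once pseudomonotonicity is dropped?*

We answer this in terms of metric entropy, with constants that depend neither on the set nor on the norm. In particular, no infinite-dimensional compact convex set admits a method of polynomial cost. As a second example, consider $1$-Lipschitz, $(w,s)$-sequentially-continuous operators from the unit ball of $\ell^2$ into the ellipsoid with semiaxes $n^{-a}$. Their cost is $\exp\big(\Theta(\varepsilon^{-1/a}\log(1/\varepsilon))\big)$, against $O(\varepsilon^{-2})$ for the pseudomonotone ones.

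Several ideas in the proofs are borrowed. Hiding a fixed point at the end of a tube comes from [14]. Bisection by degree and the reconnection of crossing paths appear in [8] and [9]. Our comparison of two random instances is a form of Aaronson's relational adversary method [1]. The dimension reduction in Theorem 3.2 follows [11]. The new ingredient is a random braid which fits into an arbitrary convex set and needs no grid or product structure beyond two directions.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $H$ is a real Hilbert space with closed unit ball $B$. Let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. A mapping $A:C\to H$ is called

- *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- *$\delta$-hypomonotone* if $\langle Ax-Ay,x-y\rangle\ge-\delta\|x-y\|^2$ for all $x,y\in C$;
- *$(w,s)$-sequentially-continuous* if $x_n\rightharpoonup x$ implies $Ax_n\to Ax$.

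The solutions of $VI(C,A)$ are the zeros of the residual
$$
\operatorname{res}(x)=\|x-P_C(x-Ax)\|.
$$
If $A$ is $1$-Lipschitz, then $\operatorname{res}$ is $3$-Lipschitz.

A set is *$r$-separated* if its distinct points are at distance at least $r$. For a nonempty compact set $K$, let $N(K,r)$ be the largest cardinality of an $r$-separated subset, and put
$$
M(K,r)=\frac{N(K,r)}{1+\operatorname{diam}K/r}.
$$
This number is invariant under translations, and $M(\lambda K,\lambda r)=M(K,r)$ for $\lambda>0$.

We study three problems. In each of them $K$ or $G$ is a known nonempty compact convex set.

**(F)** Given a $(1+\delta)$-Lipschitz mapping $T:K\to K$, where $K\subset X$, find $x\in K$ with $\|x-Tx\|\le\varepsilon$.

**(V)** Given a $1$-Lipschitz, $\delta$-hypomonotone mapping $A:K\to H$, where $K\subset H$, find $x\in K$ with $\operatorname{res}(x)\le\varepsilon$.

**(W)** Given a $1$-Lipschitz, $(w,s)$-sequentially-continuous mapping $A:B\to G$, where $G=-G\subset B$, find $x\in B$ with $\operatorname{res}(x)\le\varepsilon$.

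A *method* evaluates the unknown mapping at no more than $q$ points of its domain and then returns a point. Each choice may depend arbitrarily on the values seen so far. Only evaluations are counted. We write $Q^{\rm det}$ for the least $q$ for which some deterministic method always succeeds. We write $Q^{\rm ran}$ for the least $q$ for which some randomized method succeeds with probability at least $2/3$ on every instance.

We need the following known results.

**Lemma 2.1.** ([2, Section 11]) *Let $K\subset X$ be nonempty, compact and convex, and let $\Phi:K\to K$ be continuous. For each relatively open $U\subset K$ with no fixed point of $\Phi$ on its relative boundary, there is an integer $\operatorname{ind}(\Phi,U)$ such that:*

(a) *$\operatorname{ind}(\Phi,K)=1$ and $\operatorname{ind}(\Phi,\emptyset)=0$;*

(b) *if $U\subset U'$ and $\Phi$ has no fixed point in $\overline{U'}\setminus U$, then $\operatorname{ind}(\Phi,U)=\operatorname{ind}(\Phi,U')$;*

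(c) *$\operatorname{ind}(\Phi,U)$ depends only on $U$ and on the restriction of $\Phi$ to the relative boundary of $U$.*

Property (c) is homotopy invariance applied to a linear homotopy.

**Lemma 2.2.** ([15]) *For every nonempty finite set $E\subset H$ there is a mapping $f:E\to\mathbb R^k$, with $k\le c\log(1+|E|)$ and $c$ absolute, such that $\frac12\|x-y\|\le\|f(x)-f(y)\|\le\|x-y\|$ on $E$.*

**Lemma 2.3.** ([16, 22]) *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

**Lemma 2.4.** ([6, 17]) (a) *The unit ball $K$ of a $d$-dimensional normed space satisfies $r^{-d}\le N(K,r)\le(1+2/r)^d$.*

(b) *For $a>0$, the ellipsoid $G_a=\{x\in\ell^2:\sum n^{2a}x_n^2\le1\}$ satisfies $\log N(G_a,r)\asymp r^{-1/a}$ as $r\to0$.*

(c) *For $0<a\le1$, the unit ball $K$ of the Hölder space $C^{0,a}([0,1]^n)$, with the uniform distance, satisfies $\log N(K,r)\asymp r^{-n/a}$ as $r\to0$.*

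## 3. Main results

We now state the two main theorems.

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $K$ be a nonempty compact convex subset of a real Banach space, with diameter $D$. Let $0<\delta\le1$ and $\varepsilon>0$, and let $j\ge16$ be an integer. Then problem* (F) *satisfies*
$$
Q^{\rm ran}\ge\frac1{32j}\,M\Big(K,\frac{c_1j^2\varepsilon}{\delta}\Big)^{1-2/j}-1\tag{3.1}
$$
*and*
$$
Q^{\rm det}\le\frac{c_2}{\delta}\,\log^2\Big(2+\frac D\varepsilon\Big)\,M\Big(K,\frac{\varepsilon}{144\,\delta}\Big).\tag{3.2}
$$
*The bound* (3.1) *holds even if one admits only those $T$ for which $I-T$ is $\delta$-Lipschitz and bounded in norm by $24000\,\varepsilon$.*

*If $K$ lies in a Hilbert space, then problem* (V) *satisfies* (3.1)*, and it satisfies* (3.2) *with $c_2/\delta^2$ in place of $c_2/\delta$.*

**Theorem 3.2.** *Let $G=-G\subset B$ be nonempty, compact and convex. Let $0<\varepsilon\le1$, and let $j\ge16$ be an integer. Then problem* (W) *satisfies*
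$$
Q^{\rm ran}\ge\frac1{32j}M(G,12c_1j^2\varepsilon)^{1-2/j}-1,
\qquad
Q^{\rm det}\le\big(1+N(G,\varepsilon/10)\big)^{c_3\log(2/\varepsilon)},
$$
*where $c_3$ is an absolute constant.*

The proofs are divided into five lemmas. The first one shows that $M$ measures a cross-section.

**Lemma 3.3.** *Let $K\subset X$ be compact and convex, with diameter $D>0$. There are a unit vector $e$ and a functional $f$ with $\|f\|=f(e)=1$ such that, with $\Pi x=x-f(x)e$ and $K'=\Pi K$, the following hold.*

(a) *$f(K)$ is an interval of length $D$, and $K$ contains a translate of $[0,D/2]e+\frac14K'$.*

(b) *An $r$-separated subset of $K$ on which $f$ varies by at most $\ell$ has at most $(1+2\ell/r)N(K',r/2)$ points.*

(c) *$N(K',r/2)\le3M(K,r/16)$.*

*Proof.* After a translation, $0\in K$ and $De\in K$ for a unit vector $e$. Choose $f$ by the Hahn–Banach theorem. Note that $\|\Pi\|\le2$.

For $x\in K$ we have $f(x)\le D$ and $f(De-x)\le D$. Hence $f(K)=[0,D]$, and
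$$
\tfrac12De+\tfrac12\Pi x=\tfrac12x+\tfrac12(D-f(x))e\in K.
$$
Averaging these points with the points of $[0,D]e$ gives (a).

For (b), divide the range of $f$ on the subset into at most $1+2\ell/r$ intervals of length at most $r/2$. Two points of the subset belonging to the same interval have images under $\Pi$ at distance at least $r/2$.

For (c), take an $r/16$-separated subset of $[0,D/2]e$ and an $r/8$-separated subset of $\frac14K'$. All sums are distinct and form an $r/16$-separated set. By (a),
$$
N(K,r/16)\ge(1+\lfloor8D/r\rfloor)N(K',r/2)\ge\tfrac13(1+16D/r)N(K',r/2).\qquad\square
$$

**Lemma 3.4.** *Let $K$ be as in Lemma 3.3, and let $J:K\to K$ be $2$-Lipschitz. Suppose that $\tilde J:K\to K$ satisfies $\|\tilde Ju-Ju\|\le r$ for all $u$. Then a deterministic method finds $u\in K$ with $\|u-Ju\|\le3r$ from at most*
$$
21\big(2+\log_2(2+D/r)\big)M(K,r/16)
$$
*values of $\tilde J$.*

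*Proof.* Assume that $f(K)=[0,D]$. Fix a maximal $r$-separated set $E\subset K$. Choose a continuous partition of unity $\{\varphi_y\}_{y\in E}$ on $K$ such that $\varphi_y(x)=0$ when $\|x-y\|\ge r$. Then
$$
\Phi x=\sum_{y\in E}\varphi_y(x)\tilde Jy
$$
is a continuous self-mapping of $K$, and $\|\Phi x-Jx\|\le3r$. It suffices to find a fixed point of $\Phi$.

By Lemma 3.3 (b) and (c), at most $21M(K,r/16)$ values of $\tilde J$ determine $\Phi$ on any slab $K\cap\{t\le f\le t+r\}$. In particular, they determine $\Phi$ on $K\cap\{f=t\}$. Either this reveals a fixed point, or it determines
$$
\iota(t)=\operatorname{ind}(\Phi,K\cap\{f<t\}).
$$
We have $\iota(-r)=0$ and $\iota(D+r)=1$. Unless a fixed point is found earlier, $\lceil\log_2(2+D/r)\rceil$ bisections give $t_-<t_+\le t_-+r$ with $\iota(t_-)\ne\iota(t_+)$. By Lemma 2.1 (b), the slab between these levels contains a fixed point. One more round of evaluations determines $\Phi$ on that slab. $\square$

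Next we set up coordinates for the lower bound. Suppose that $K$ is not contained in a line. Apply Lemma 3.3 to $K$, and then to $K'\subset\ker f$. The second application gives $e'$, $f'$ and a set $K''$ in $Y=\ker f'\subset\ker f$. With $w=\operatorname{diam}K'$ we have $w\le2D$ and $\operatorname{diam}K''\le2w$.

Write $x=z_1e+z_2e'+y$ as $(z,y)$, where $z=z_1+\mathrm iz_2\in\mathbb C$ and $y\in Y$. The norm $|x|=\max\{|z|,\|y\|\}$ satisfies
$$
\tfrac13\|x\|\le|x|\le4\|x\|.\tag{3.3}
$$
Put $\rho=w/160$, and let $K_0$ be a translate of $K''/320$ which contains $0$. The set $K$ contains a translate of $[0,D/2]e+[0,w/8]e'+K''/16$. After translating $K$, we therefore have
$$
\{|z|\le10\rho\}\times K_0\subset K,\qquad\operatorname{diam}K_0\le\rho.\tag{3.4}
$$
Two applications of Lemma 3.3 (b) give $M(K,r)\le2(1+4w/r)N(K'',r/4)$. Thus, for every $R>0$,
$$
M(K,1280R)\le2\Big(1+\frac{\rho}{2R}\Big)N(K_0,R).\tag{3.5}
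$$

For $z\ne0$, write $z=(\rho+s)\exp(\mathrm it/\rho)$ with $s>-\rho$. We call $t\in\mathbb R/2\pi\rho\mathbb Z$ the *time* of $x$ and $p(x)=(s,y)$ its *position*. Positions carry the maximum norm, also denoted by $|\cdot|$.

A *strand* is an $8$-Lipschitz mapping $\gamma$ into $[0,4\rho-1]\times K_0$. Its domain is either a circle $\mathbb R/2\pi\rho k\mathbb Z$ with $k\in\mathbb N$, or an interval $[-3,t_*]$ with $t_*\ge5$. In the second case it is called an *arc*. A *passage* is a pair $(\gamma,t)$ with $t$ in the domain of $\gamma$. Its time is $t$ modulo $2\pi\rho$, and its position is $\gamma(t)$.

A *braid* is a finite family of strands, exactly one of which is an arc, such that:

(B1) distinct passages with the same time have positions at distance at least $1$;

(B2) the arc equals $(0,0)$ on $[-3,3]$;

(B3) every passage has $s\ge\rho+1$, except possibly the passages of the arc with $t\le\pi\rho$.

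A point $x$ is *in the tube* of $(\gamma,t)$ if it has the same time and $|p(x)-\gamma(t)|<0.4$. By (B1), this happens for at most one passage.

The field in the next lemma spirals towards the point $(\rho,0)$, except in the tubes, where its sense of rotation is reversed. This moves its zero to the far end of the arc.

**Lemma 3.5.** *Let $\rho\ge1000$. There is an absolute constant $L\ge2$ such that every braid determines an $L$-Lipschitz field $v:X\to X$ with the following properties.*

(a) *$\|v\|\le6$, and $x+\theta v(x)\in K$ for $x\in K$ and $0\le\theta\le1/2$.*

(b) *$\|v(x)\|\ge1/2000$, unless $x$ is in the tube of a passage of the arc with $t>t_*-1$.*

(c) *The value $v(x)$ depends only on the part of the braid within time $1$ and distance $9$ of the time and position of $x$. If $z=0$, it does not depend on the braid.*

*Proof.* Let $o=(\rho,0)$, and let $\Theta$ be the projection of $\mathbb C$ onto the disc $\{|z|\le6\rho\}$. Put
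$$
h(x)=(\rho-\mathrm i\Theta(z-\rho),0),\qquad
\kappa(x)=\frac1{20\max\{1,|x-o|\}},\qquad
v_0(x)=\kappa(x)(h(x)-x).
$$
Since $\mathrm i\Theta(z-\rho)$ is perpendicular to $z-\rho$, we have
$$
|x-o|\le|h(x)-x|\le\sqrt2\,|x-o|.
$$
It follows that $v_0$ is Lipschitz with an absolute constant, and that
$$
\tfrac1{20}\min\{1,|x-o|\}\le|v_0(x)|\le0.1.\tag{3.6}
$$

Let $\psi$ equal $1$ on $[0,0.3]$ and $0$ on $[0.4,\infty)$. Let $\chi$ equal $1$ on $[0,0.2]$ and $0$ on $[0.3,\infty)$. Both are linear in between. Put $\alpha=1$ on closed strands and $\alpha=\min\{1,t+3,t_*-t\}$ on the arc.

Outside the tubes, let $v=v_0$. Suppose that $x$ is in the tube of $(\gamma,t)$, where $\gamma(t)=(s_\gamma,y_\gamma)$. Put
$$
d=|p(x)-\gamma(t)|,\qquad\omega=\exp(\mathrm it/\rho),\qquad x_\gamma=((\rho+s_\gamma)\omega,y_\gamma),
$$
and define
$$
v(x)=v_0(x)+\alpha\psi(d)\big(x_\gamma+\chi(d)(\mathrm i\omega,0)-x\big).\tag{3.7}
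$$
Time and position are locally Lipschitz, with absolute constants, on $\{|z|>\rho/2\}$. The added term vanishes at $d=0.4$ and at both ends of the arc. By (B1), at most one local branch of the braid contributes near any given point. Hence $v$ is locally Lipschitz with an absolute constant, and therefore globally so. By (3.3), the same is true in the original norm.

Property (c) follows from (3.7) and the Lipschitz bound on strands. Also $|v|\le2$. By (3.4), both $h(x)$ and $x_\gamma+\chi(d)(\mathrm i\omega,0)$ lie in $K$. So $x+\theta v(x)$ is a convex combination of points of $K$, which proves (a).

For (b), it suffices to prove $|v(x)|\ge1/500$. Outside the tubes, (B2) gives $|x-o|\ge0.4$, and (3.6) applies.

Inside a tube we have $|x-o|\le6\rho$. Write $z-\rho=(\xi+\mathrm i\tau)\omega$, so that
$$
\xi=s+\rho(1-\cos(t/\rho)),\qquad\tau=\rho\sin(t/\rho).
$$
Since $\chi\psi=\chi$, we have $v=((v_s+\mathrm iv_t)\omega,v_y)$, where
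$$
\begin{aligned}
v_s&=-\kappa(\xi-\tau)+\alpha\psi\,(s_\gamma-s),\\
v_t&=-\kappa(\xi+\tau)+\alpha\chi,\\
v_y&=-\kappa y+\alpha\psi\,(y_\gamma-y).
\end{aligned}
$$
Apart from the passages excluded in (b), there are four cases.

*Case 1: $\alpha=1$ and $d\le0.2$.* Then $v_t\ge0.9$ by (3.6).

*Case 2: $\alpha=1$ and $0.2\le d\le0.3$.* Then $\psi=1$, and $\max\{|v_s|,\|v_y\|\}\ge d-0.1\ge0.1$.

*Case 3: $d\ge0.3$, and the passage is not on the part $[-3,3]$ of the arc.* Here $v_t=-\kappa(\xi+\tau)$.

If $s\ge\rho$, then $\xi+\tau\ge(2-\sqrt2)\rho\ge\rho/2$ and $\kappa\ge1/(120\rho)$. Hence $|v_t|\ge1/240$.

Otherwise, by (B3), the passage is on the arc and $3\le t\le\pi\rho$. On $[0,\pi]$ we have $1-\cos\phi+\sin\phi\ge2\sin(\phi/2)\ge2\phi/\pi$. Therefore
$$
\xi+\tau\ge-0.4+2t/\pi\ge t/2.
$$
Moreover, $|x-o|\le t+8t+0.4\le10t$. Hence $|v_t|\ge1/400$.

*Case 4: the passage is on the part $[-3,3]$ of the arc, and $d\ge0.3$ or $t\le-2$.* Here $\gamma(t)=(0,0)$, $\kappa\ge1/70$ and $t\chi\le0$. If $\|y\|\ge0.3$, then $\|v_y\|\ge0.3\kappa$.

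Otherwise $s^2+t^2\ge0.09$. Since $|\xi-s|\le4.5/\rho$ and $|\tau-t|\le4.5/\rho^2$, we obtain
$$
sv_s+tv_t\le-\kappa\Big(s^2+t^2-\frac{20}\rho\Big)\le-\frac\kappa2(s^2+t^2).
$$
Thus $|v|\ge0.15\kappa>1/500$. $\square$

We next construct a large family of braids. Fix $j\ge16$, put $R=250j^2$, and assume that $\rho\ge R$. Choose an $R$-separated set $S\subset[2\rho,3\rho]\times K_0$ of cardinality
$$
\nu=(1+\lfloor\rho/R\rfloor)N(K_0,R).\tag{3.8}
$$
Put
$$
m=\lfloor\nu^{1-2/j}\rfloor,\qquad n=\lceil3\rho/j\rceil\le4\rho/j,\qquad a_0=(0,0).
$$

A *configuration* consists of points $a_1,\dots,a_{m-1},b_0,\dots,b_{m-1}\in S$, not necessarily distinct, and a permutation $\sigma$ of $\{0,\dots,m-1\}$. Its *legs* are the following directed segments:

- a first leg, labelled $i$, from $a_i$ to $b_i$ for every $i$;
- a second leg, labelled $i$, from $b_i$ to $a_{\sigma(i)}$ for every $i\ne i_*:=\sigma^{-1}(0)$.

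When configurations are compared, a second leg is identified by the pair $(i,\sigma(i))$.

Cut each leg into $n$ equal *pieces*. Each piece has length at most $j$. The pieces of a first leg are assigned in order to the *stages* $0,\dots,n-1$, and those of a second leg to the stages $n,\dots,2n-1$. Stages are counted modulo $2n$.

The first leg $i$ is followed by the second leg $i$, and the latter by the first leg $\sigma(i)$. This gives each piece a successor and a predecessor, with two exceptions. The last piece of the first leg $i_*$ has no successor, and the initial piece of the first leg $0$ has no predecessor.

Call a configuration *sparse* if, at each stage, every closed ball of radius $30j^2$ contains the initial points of at most $j$ pieces.

Divide the time circle into consecutive intervals $J_0,I_0,\dots,J_{2n-1},I_{2n-1}$ of equal length, with $J_0$ centered at $0$. Their length is $\pi\rho/(2n)\ge3j/8\ge6$.

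For a point $x$ with $z\ne0$, let $J_k$ be the interval whose center is nearest to the time of $x$, with a fixed rule for ties. We say that $x$ *touches* a leg if that leg has a piece at stage $k-1$ or $k$ whose initial point is within $30j^2$ of $p(x)$. Points with $z=0$ touch nothing. In a sparse configuration, each point touches at most $2j$ legs.

**Lemma 3.6.** *To each sparse configuration one can assign a braid whose field $v$ has the following properties.*

(a) *If $\|v(x)\|<1/2000$, then $z\ne0$ and $|p(x)-b_{i_*}|\le3j$.*

(b) *Let two sparse configurations have the same points $a_i,b_i$. If $x$ touches no leg which belongs to only one of them, then their fields agree at $x$.*

*Proof.* Fix a maximal $1$-separated subset of $K_0$ containing $0$. For $y\in K_0$, let $\hat y$ be a nearest point of this subset, chosen by a fixed rule. Then $\|y-\hat y\|<1$ and $\hat0=0$.

Call two pieces of the same stage *adjacent* if their initial points are within $10j$. The connected components of this relation are called *clusters*. A connected family of $j+1$ pieces would contradict sparseness, so each cluster has at most $j$ members. Number these members $0,1,\dots$ in the order of their labels.

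To a piece from $(s^-,y^-)$ to $(s^+,y^+)$, with number $l$, assign the *lane*
$$
\lambda=j\lfloor s^-/j\rfloor+l.
$$
Then $|\lambda-s^-|<j$, and the lanes within one cluster are distinct integers.

*Motion during $I_k$.* For each piece of stage $k$, let a point move linearly from $(\lambda,\hat y^-)$ to $(\lambda,\hat y^+)$. It stays within $j+1$ of the initial point of the piece. Points from the same cluster are at distance at least $1$, because their lanes differ. Points from different clusters are at distance at least $10j-2(j+1)\ge1$.

*Motion during $J_k$.* Consider the pairs formed by a piece of stage $k-1$ and its successor. Each pair has an arrival point $(\lambda,\hat y)$ and a departure point $(\lambda',\hat y)$, with the same $\hat y$ and with $|\lambda-\lambda'|\le3j$.

For a fixed $\hat y$, the arrival lanes are distinct integers, and so are the departure lanes. Match them in increasing order and interpolate linearly. This may change which piece is joined to which, but it keeps the moving points at distance at least $1$. Each point moves by at most $3j$, since a bijection that moves numbers by at most $3j$ changes each order statistic by at most $3j$.

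Finally, the initial piece of the first leg $0$ departs from $(0,0)$. Extend this motion backwards, as a constant, to time $-3$.

All speeds are at most $8$, and all lanes lie in $[0,3\rho+j]$. There is exactly one loose beginning and one loose end. Hence the motions join into closed strands and one arc, and (B1) and (B2) hold.

To check (B3), note that all legs except the first leg $0$ have lanes above $2\rho-j$. On the first leg $0$, consider a piece with $s^-<3\rho/2$. Its lane and that of its successor lie below those of all other legs, so the increasing matching joins these two pieces. Such pieces therefore belong to the first half-turn of the arc. All remaining lanes exceed $3\rho/2-j\ge\rho+1$. This proves (B3).

The arc ends within $2j$ of $b_{i_*}$. Since $2j+8.4\le3j$, Lemma 3.5 (b) gives (a).

For (b), let $k$ be the index associated with $x$. By Lemma 3.5 (c), only the motions during $I_{k-1}\cup J_k\cup I_k$ which come within $9$ of $p(x)$ matter.

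For a fixed $\hat y$, associate with each pair in $J_k$ the closed interval with ends $\lambda$ and $\lambda'$. Group the pairs into *blocks* according to the components of the union of these intervals. The increasing matching acts within each block. If two intervals meet, the two successors have initial points within $4j$, and so they are adjacent. Thus the successors in a block belong to one cluster.

If a block comes within $9$ of $p(x)$, then all its pieces have initial points within
$$
9+2j+10j(j-1)+j\le10j^2
$$
of $p(x)$. The same bound holds for the relevant pieces in $I_{k-1}$ and $I_k$.

Now consider these pieces, their partners across $J_k$, and all members of their clusters. In either configuration, all of them have initial points within $30j^2$ of $p(x)$. Hence they lie on legs common to both configurations. The relevant clusters, lanes, pairs, blocks and loose ends are therefore the same in both, and so is $v(x)$. $\square$

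**Lemma 3.7.** *Fix $\sigma$, and choose $a_1,\dots,a_{m-1},b_0,\dots,b_{m-1}$ independently and uniformly in $S$. Then the configuration is sparse with probability at least $1-10^{-6}$.*

*Proof.* At a fixed stage, the initial points of different pieces are independent. Except on the first leg $0$, each of them is a convex combination of two independent uniform points of $S$. One of the two coefficients is at least $1/2$.

Condition on the other endpoint. The $\nu$ possible values of the combination are then $R/2$-separated. Since $R/2>120j^2$, the point falls into a given ball of radius $60j^2$ with probability at most $1/\nu$.

If $j+1$ initial points lie in a ball of radius $30j^2$, then all are within $60j^2$ of any one of them. Condition on one of them, taking the one on the first leg $0$ if it is present. The probability for a given set of $j+1$ pieces is thus at most $\nu^{-j}$.

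By (3.8), $2n\le8\rho/j\le2000j\nu$. Also $m^{j+1}\le\nu^{j-1}$. So the probability of failure is at most
$$
2n\binom m{j+1}\nu^{-j}\le\frac{2000j}{(j+1)!}<10^{-6}.\qquad\square
$$

With these lemmas in hand, we prove the theorems.

*Proof of Theorem 3.1.* We begin with (3.1). Rescaling $K$ and $\varepsilon$ together, we may assume that $\varepsilon=\delta/(4000L)$. Put $c_1=1280\cdot250\cdot4000L$ and $R=250j^2$. Then $c_1j^2\varepsilon/\delta=1280R$.

If $K$ lies in a line, or if $\rho<R$, then $M(K,1280R)\le3$ by Lemma 3.3 (b) and (3.5). In that case (3.1) is trivial. Otherwise, (3.5) and (3.8) give
$$
M(K,1280R)\le2\nu.\tag{3.9}
$$

For a sparse configuration, put $T=I+(\delta/L)v$ on $K$. By Lemma 3.5, $T$ maps $K$ into itself, and $I-T$ is $\delta$-Lipschitz and bounded by $24000\,\varepsilon$. By Lemma 3.6 (a),
$$
\|x-Tx\|\le\varepsilon\quad\Longrightarrow\quad|p(x)-b_{i_*}|\le3j.\tag{3.10}
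$$

Consider a method which uses at most $q$ evaluations and succeeds with probability at least $2/3$ on each such $T$. Choose the points $a_i,b_i$ as in Lemma 3.7. Independently, choose a uniform permutation $\sigma$ and a uniform index $u\in\{0,\dots,m-1\}$. Define
$$
\sigma'=\sigma\circ(i_*\ u),
$$
where $(i_*\ u)$ is the transposition, or the identity if $u=i_*$. Then $\sigma'(u)=0$. The mapping $(\sigma,u)\mapsto(\sigma',i_*)$ is an involution, so these two pairs have the same distribution.

When $u\ne i_*$, the two configurations differ in exactly two legs. The second leg $u$ occurs only for $\sigma$, and the second leg $i_*$ occurs only for $\sigma'$.

Run the method on each configuration that is sparse, using the same internal random choices. Let $\mathcal E$ be the event that both are sparse and both runs succeed. By Lemma 3.7,
$$
\mathbb P(\mathcal E)\ge2\cdot\tfrac23(1-10^{-6})-1>\tfrac14.
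$$

If the two runs ever receive different values, they first do so at a common evaluation point. By Lemma 3.6 (b), this point touches one of the two exceptional legs. The run for $\sigma$ touches at most $2jq$ of its own legs, and it is independent of $u$. So it touches the second leg $u$ with probability at most $2jq/m$. By symmetry, the same bound holds for the run for $\sigma'$ and the second leg $i_*$.

If the runs receive the same values, they return the same point. On $\mathcal E$, (3.10) then gives $|b_{i_*}-b_u|\le6j<R$, so that $b_{i_*}=b_u$. This has probability at most $1/m+1/\nu\le2/m$. Consequently,
$$
\frac14\le\frac{4jq+2}m,
$$
and hence
$$
\nu^{1-2/j}<m+1\le16j(q+1).
$$
Together with (3.9), this proves (3.1) for (F), including the statement about the restricted class.

In a Hilbert space, take $A=I-T$. This mapping is $\delta$-Lipschitz, hence admissible for (V), and $\operatorname{res}(x)=\|x-Tx\|$. So (3.1) also holds for (V).

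We turn to (3.2), where we may assume that $D>0$. For (F) and $u\in K$, let $Ju$ be the fixed point of the contraction
$$
x\longmapsto\frac{Tx+2\delta u}{1+2\delta}.
$$
Its Lipschitz constant is at most $(1+\delta)/(1+2\delta)\le1-\delta/3$. Comparing two fixed points shows that $J$ is $2$-Lipschitz, and
$$
\|Ju-TJu\|=2\delta\|u-Ju\|.\tag{3.11}
$$

Put $r=\varepsilon/(9\delta)$. Iterating the contraction gives $\tilde Ju\in K$ with $\|\tilde Ju-Ju\|\le\delta r$, at a cost of $O(\delta^{-1}\log(2+D/\varepsilon))$ evaluations. Lemma 3.4 finds $u$ with $\|u-Ju\|\le3r$. Since $I-T$ is $3$-Lipschitz, (3.11) shows that $x=\tilde Ju$ satisfies
$$
\|x-Tx\|\le6\delta r+3\delta r=\varepsilon.
$$
Multiplying the two costs gives (3.2). The last computation of $\tilde J$ is absorbed, because $M(K,r/16)\ge1/3$ by Lemma 3.3 (c).

For (V), put $A_ux=Ax+2\delta(x-u)$. This mapping is $\delta$-strongly monotone and $3$-Lipschitz. Hence $P_K(I-\frac\delta9A_u)$ is a contraction with constant at most $(1-\delta^2/9)^{1/2}$. Its fixed point $Ju$ solves $VI(K,A_u)$. Adding the inequalities for $u$ and $u'$ gives
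$$
\delta\|Ju-Ju'\|^2\le2\delta\langle u-u',Ju-Ju'\rangle,
$$
so $J$ is $2$-Lipschitz. Since $Ju=P_K(Ju-A_uJu)$, we also have $\operatorname{res}(Ju)\le2\delta\|u-Ju\|$. The preceding argument now applies, with $O(\delta^{-2}\log(2+D/\varepsilon))$ evaluations for each value of $\tilde J$. $\square$

*Proof of Theorem 3.2.* Let $K\subset\frac12B$ be nonempty, compact and convex. Let $T:K\to K$ be such that $I-T$ is $1$-Lipschitz. Define
$$
A=(I-T)P_K\quad\text{on }B.\tag{3.12}
$$
Then $A$ is $1$-Lipschitz and $A(B)\subset K-K$. If $x_n\rightharpoonup x$, the compactness of $K$ gives
$$
\|P_Kx_n-P_Kx\|^2\le\langle x_n-x,P_Kx_n-P_Kx\rangle\to0.
$$
Thus $A$ is $(w,s)$-sequentially-continuous.

We claim that $\|Ax\|\le6\operatorname{res}(x)$. Put $u=P_Kx$ and $a=Ax=u-Tu$, and assume that $a\ne0$. Since $Tu\in K$, we have $\langle a,x-u\rangle\ge0$. Hence $\langle a,x\rangle\ge-\|a\|/2$.

Let $x'=P_B(x-a)$ and $y=-a/\|a\|$. Using $\|a\|\le1$ and the characterization of $P_B$, we get
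$$
\tfrac12\|a\|-\operatorname{res}(x)\le\langle a,x'-y\rangle\le\langle x-x',x'-y\rangle\le2\operatorname{res}(x).
$$
This proves the claim. Therefore $\operatorname{res}(x)\le\varepsilon$ implies that $P_Kx$ is a $6\varepsilon$-fixed point of $T$. Each value of $A$ costs one value of $T$. Taking $K=G/2$ and $\delta=1$ in Theorem 3.1 gives the lower bound.

For the upper bound, put $\eta=\varepsilon/10$ and fix a maximal $\eta$-separated set $E\subset G$. Lemmas 2.2 and 2.3 provide a $1$-Lipschitz mapping $f:H\to\mathbb R^k$ and a $2$-Lipschitz mapping $g:\mathbb R^k\to H$ such that $g\circ f$ fixes $E$. Here $k\le c\log(1+N(G,\eta))$, and we may arrange that $f(0)=0$. Then
$$
\|g(f(a))-a\|\le3\eta,\qquad a\in G.
$$

Define $x(\zeta)=P_B(-g(\zeta)/\eta)$. The mapping $\zeta\mapsto f(Ax(\zeta))$ sends the unit ball of $\mathbb R^k$ continuously into itself. Let $\zeta$ be a fixed point, and write $x=x(\zeta)$. By the characterization of $P_B$, we have $x=P_B(x-g(\zeta)-\eta x)$. Hence
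$$
\operatorname{res}(x)\le\|Ax-g(f(Ax))\|+\eta\|x\|\le4\eta.
$$

The function $\operatorname{res}(x(\cdot))$ is $6/\eta$-Lipschitz. So every $\eta^2$-net of the unit ball of $\mathbb R^k$ contains a point where this function is at most $10\eta=\varepsilon$. There is such a net with at most $(3/\eta^2)^k$ points. Evaluating $A$ at all the corresponding points $x(\zeta)$ proves the upper bound. $\square$

In the following consequences, $Q$ denotes either $Q^{\rm det}$ or $Q^{\rm ran}$.

**Corollary 3.8.** (a) *Let $K$ be compact and convex, of dimension $d\in\{1,2,\dots,\infty\}$, and fix $0<\delta\le1$. For* (F)*, and for* (V) *when $K\subset H$,*
$$
\lim_{\varepsilon\to0}\frac{\log(1+Q)}{\log(1/\varepsilon)}=d-1.
$$

(b) *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $K$ be the unit ball of any normed space of finite dimension $d\ge2$. For $\delta=1$ and $\varepsilon\le\varepsilon_0$, problem* (F) *satisfies*
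$$
\frac{c}{\log(1/\varepsilon)}\Big(\frac{c}{\varepsilon\log^2(1/\varepsilon)}\Big)^{d-1}-1\le Q\le c_2\log^2\Big(2+\frac2\varepsilon\Big)\Big(\frac{289}\varepsilon\Big)^{d-1}.
$$

(c) *For the Hölder ball of Lemma 2.4* (c) *and fixed $0<\delta\le1$, problem* (F) *satisfies $\log Q\asymp\varepsilon^{-n/a}$ as $\varepsilon\to0$.*

(d) *For $H=\ell^2$ and $G=G_a$, problem* (W) *satisfies $\log Q\asymp\varepsilon^{-1/a}\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* (a) If $d<\infty$, then $M(K,r)\asymp r^{-(d-1)}$ as $r\to0$. Apply Theorem 3.1, and let first $\varepsilon\to0$ and then $j\to\infty$. If $d=\infty$, then $K$ contains balls of every finite dimension. So $M(K,r)$ grows faster than every power of $1/r$.

(b) By Lemma 2.4 (a), for $r\le1$,
$$
\tfrac13r^{-(d-1)}\le M(K,r)\le(1+2/r)^{d-1}.\tag{3.13}
$$
Apply Theorem 3.1 with $j=\lceil\log(1/\varepsilon)\rceil$, and use $\varepsilon^{2/j}\ge\exp(-2)$.

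(c) Apply Theorem 3.1 with $j=16$, together with Lemma 2.4 (c).

(d) The upper bound follows from Theorem 3.2 and Lemma 2.4 (b). For the lower bound, put $d=\lfloor(144000\,\varepsilon)^{-1/a}\rfloor$. Let $K$ be the ball of radius $1/2$ in the span of the first $d$ coordinates.

Use the restricted class of Theorem 3.1, with $\delta=1$ and accuracy $6\varepsilon$. The operators (3.12) take values in that span, of norm at most $144000\,\varepsilon\le d^{-a}$. They therefore take values in $G_a$. The reduction in the proof of Theorem 3.2, together with (3.1) for $j=16$ and (3.13), gives $\log Q\ge c\,d\log(1/\varepsilon)$ for small $\varepsilon$. $\square$

**Remark 3.9.** The two bounds in Theorem 3.1 do not match exactly. We have not decided whether the exponent $1-2/j$ can be replaced by $1$ at a scale which is an absolute multiple of $\varepsilon/\delta$. For a cube of fixed dimension, the results of [8, 10] are sharper than ours by logarithmic factors. On the other hand, Corollary 3.8 (d) shows that the factor $\log(2/\varepsilon)$ in Theorem 3.2 cannot be removed.
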